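# Separate Folds for Each Candidate in Cross-validation Model Averaging for Partial Linear Functional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the candidates in $Q$-fold cross-validation model averaging should share their folds. We show that the answer changes the risk at first order. Common folds inflate the whole variance of the averaged estimator by the factor $Q/(Q-1)$. If every candidate draws its own folds, the inflation reduces to a ridge penalty on the weights. For a fine sequence of nested models or smoothing parameters, this penalty is negligible. The uncorrected criterion then attains the full-sample oracle risk $R^*$ for every fixed $Q\ge2$, provided that $R^*$ exceeds a logarithmic threshold. We also find the exact cost of redrawing the folds. For $M$ consecutive nested models and error variance $\sigma^2$, the loss is asymptotically $R^*+\sigma^2\log^2M/\{2(Q-1)\}$.

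## 1 Introduction

Regression data often combine scalar predictors with curves. Functional additive models describe the effect of a curve through smooth functions of its functional principal component (FPC) scores (Müller and Yao, 2008), and partial linear functional additive models add a linear effect of the scalars (Wong et al., 2019). The number of scores, the number of basis functions and the amount of smoothing all have to be chosen.

Model averaging deals with these choices by weighting several fits. The weights may minimize a Mallows criterion (Hansen, 2007), a jackknife criterion (Hansen and Racine, 2012) or a multi-fold cross-validation criterion (Zhang and Liu, 2023). Liu and Zhang (2021) developed the multi-fold approach for partial linear functional additive models. They proved asymptotic optimality for a fixed number of candidates whose approximation error dominates their variance.

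When bias and variance are comparable, the theory is less favourable to multi-fold methods. For Mallows averaging of all nested models, Peng et al. (2025) obtained optimality under homoscedastic errors with an estimated variance. Their condition requires an oracle risk of larger order than $\log^3n$, and Peng (2025) relaxed their moment assumptions. In contrast, the oracle inequality for cross-validated stacking refers to candidates trained on the reduced samples (van der Laan et al., 2007). For model selection, Arlot (2008) proved that a bounded number of folds is suboptimal. The established remedies are to let $Q$ grow or to correct the criterion (Burman, 1989; Arlot, 2008).

Our question comes from a detail in Liu and Zhang (2021). Their displayed criterion uses one partition of the sample. Their Algorithm 1, however, draws the random partition *inside* the loop over candidates, so that each candidate receives its own folds. Do the two versions behave alike, and if not, which is better?

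The closest study is that of Nagler et al. (2024), who reshuffle the splits when selecting one hyperparameter configuration. They find that reshuffling matters for hold-out validation, but leaves the limiting loss surface of $Q$-fold cross-validation unchanged. Averaging differs from selection because its criterion contains products of the residuals of different candidates. The effect of sample overlap on such products is familiar from subsample ensembles (LeJeune et al., 2020; Bellec et al., 2025). To our knowledge, its consequences for cross-validated weights have not been studied.

The paper makes three contributions. First, we identify what each version estimates, for arbitrary penalized spline candidates. Second, we prove that separate folds give asymptotic optimality with a fixed number of folds, even two. This requires no correction, no variance estimate and no additional fit, and it allows heteroscedastic errors. Third, we derive the exact asymptotic loss for nested candidates, which gives a necessary and sufficient condition for optimality.

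Section 2 describes the two procedures and states the results. Section 3 gives examples, and Section 4 discusses the findings. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model framework

Consider
$$
Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=X_i^T\beta+\sum_{k\ge1}f_k(\xi_{ik}),\qquad i=1,\dots,n,
$$
where the $\xi_{ik}$ are the transformed FPC scores of the $i$-th curve. The errors have covariance $\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Following Liu and Zhang (2021), the scores are estimated once from all recorded curves, without using $Y$. We condition throughout on the covariates and their noisy records, so $\mu$ and the estimated scores are fixed.

Candidate $m\in\{1,\dots,M\}$ has an $n\times k_m$ design $Z_m$ of full column rank, made of scalar predictors and spline functions of estimated scores. It also has a penalty matrix $S_m\succeq0$ that does not depend on $Y$. Its fit is $P_mY$, where
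$$
P_m=Z_m(Z_m^TZ_m+S_m)^{-1}Z_m^T .
$$
For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, define
$$
L(w)=\Big\|\mu-\sum_m w_mP_mY\Big\|^2,\qquad R(w)=\mathbb EL(w),\qquad R^*=\min_{w\in\mathcal W}R(w).
$$
Put $r_m=(I-P_m)\mu$, $b_m=\|r_m\|$, $v_{lm}=\mathrm{tr}(P_l\Omega P_m)$, $v_m=v_{mm}$ and $R_m=b_m^2+v_m$. Then
$$
R(w)=\Big\|\sum_m w_mr_m\Big\|^2+V(w),\qquad V(w)=\sum_{l,m}w_lw_mv_{lm}.
$$
The prediction risk used by Liu and Zhang is, given the covariates, $\{\mathrm{tr}\,\Omega+R(w)\}/n$. Optimality for $R$ is the stronger requirement, since it omits the irreducible error.

### 2.2 Model averaging by cross-validation criterion

Fix $Q\ge2$, let $n$ be a multiple of $Q$, and write
$$
\rho=1/(Q-1),\qquad \kappa=1+\rho=Q/(Q-1).
$$
Candidate $m$ uses a uniformly random partition $\pi_m$ into $Q$ equal folds, independent of the data. Let $D_{mq}$ be the diagonal indicator matrix of its $q$-th fold. Its out-of-fold predictions are $A_mY$, where
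$$
A_m=\sum_{q=1}^Q D_{mq}Z_m\{Z_m^T(I-D_{mq})Z_m+\kappa^{-1}S_m\}^{-1}Z_m^T(I-D_{mq}).
$$
The factor $\kappa^{-1}$ keeps the penalty per observation constant, and a generalized inverse is used if needed. The weights are
$$
\hat w\in\arg\min_{w\in\mathcal W}CV(w),\qquad CV(w)=\Big\|Y-\sum_m w_mA_mY\Big\|^2,
$$
and the final estimator is $\sum_m\hat w_mP_mY$. We compare two schemes.

1. **Common folds:** $\pi_1=\dots=\pi_M$.
2. **Separate folds:** $\pi_1,\dots,\pi_M$ are independent.

### 2.3 Computation

Both schemes require $MQ$ training fits and one quadratic program. Only the place at which the partition is drawn differs.

**Remark 1.** A sample mean suggests why this matters. A mean over $n/\kappa$ observations has variance $\kappa\sigma^2/n$. Two independently drawn training sets of this size share about $n/\kappa^2$ observations, so their means have covariance about $\sigma^2/n$. This is the full-sample value. Separate folds should therefore inflate the variances of the candidates but not their covariances.

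### 2.4 Asymptotic optimality

Let $\Pi$ be the orthogonal projection onto the span of the columns of all the $Z_m$, and let $h=\max_i\Pi_{ii}$. The symbols $c$ and $C$ denote positive constants that do not depend on $n$.

**Condition 1.** The errors are independent and centred, with sub-Gaussian norms at most $C$ and variances at least $c$. Moreover, $\|\mu\|^2\le Cn$ and $M\le n^C$.

**Condition 2.** $h\log^3n\to0$.

Condition 2 concerns the observed design. If the $K$ pooled regressors have leverages of order $K/n$, it allows $K=o(n/\log^3n)$. No eigenvalue spacing is assumed, because any error in the estimated scores is already part of the bias in $R(w)$.

**Theorem 1.** *Suppose Conditions 1–2 hold, and define*
$$
\tilde R(w)=\begin{cases}R(w)+\rho V(w)&\text{for common folds},\\[2pt] R(w)+\rho\sum_m w_m^2v_m&\text{for separate folds}.\end{cases}
$$
*For large $n$, with probability at least $1-1/n$ over the partitions, every $w\in\mathcal W$ satisfies*
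$$
\big|\mathbb E\{CV(w)\mid\pi_1,\dots,\pi_M\}-\mathrm{tr}\,\Omega-\tilde R(w)\big|\le C\sqrt{h\log n}\,\Big(\sum_m w_m\sqrt{R_m}\Big)^2 .
$$

Theorem 1 needs no relation among the candidates. At the vertices of $\mathcal W$ the two targets agree, so the difference is invisible to model selection. Inside $\mathcal W$, separate folds impose only a ridge penalty, of the kind that Zhu and Zou (2023) add deliberately. This penalty can be made small by sharing weight among similar candidates.

**Condition 3.** $v_M/R^*\to\infty$, and one of the following holds.

(a) $S_m=0$, the column spaces of the $Z_m$ are strictly increasing, and $\max_{m<M}(k_{m+1}-k_m)/(k_m+R^*)\to0$.

(b) $Z_m=Z$ and $S_m=\tau_mS$, where $\tau_1>\dots>\tau_M>0$ and $\max_{m<M}\tau_m/\tau_{m+1}\to1$.

The first requirement says that the last candidate overfits. Case (a) covers adding spline columns one at a time when $R^*\to\infty$. It also covers adding one score at a time, with $J_n=o(R^*)$ basis functions each. Case (b) covers a fine grid of smoothing parameters. Both are ordered families in the sense of Kneip (1994).

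**Theorem 2.** *Suppose Conditions 1–3 hold and $R^*/(\log n\,\log 2M)\to\infty$. With separate folds, for every fixed $Q\ge2$,*
$$
\frac{R(\hat w)}{R^*}\to1,\qquad \frac{L(\hat w)}{R^*}\to1,\qquad \frac{L(\hat w)}{\inf_{w\in\mathcal W}L(w)}\to1
$$
*in probability. With common folds, $L(\hat w)/R(w^c)\to1$ in probability, where $w^c$ minimizes $R+\rho V$ over $\mathcal W$.*

The oracle in Theorem 2 uses all $n$ observations, although for $Q=2$ every fit in the criterion uses only half of them. The statement for common folds is included for comparison. Section 3 shows that $w^c$ is inefficient in standard examples.

Separate folds also have a cost. They add nearly independent noise to the scores of neighbouring candidates, and the minimizer exploits this noise. The next result measures the cost exactly.

**Condition 4.** $S_m=0$ and the column spaces are nested. The dimension $k_1$ and all increments $k_{m+1}-k_m$ lie between $1$ and a fixed $J$. Moreover, $M\ge n^c$, $R^*=o(M)$ and $\Omega=\sigma^2I$.

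**Theorem 3.** *Suppose Conditions 1, 2 and 4 hold. With separate folds,*
$$
\frac{L(\hat w)}{R^*+\dfrac{\sigma^2\log^2M}{2(Q-1)}}\to1\quad\text{in probability}.
$$
*In particular, $L(\hat w)/R^*\to1$ in probability if and only if $R^*/\log^2M\to\infty$. With common folds, $L(\hat w)=O_p(R^*+\log n)$.*

Theorem 3 imposes no lower bound on $R^*$ and no decay pattern on the signal. The additive term does not depend on the signal, the design or the shape of the error distribution. The theorem also shows that the threshold in Theorem 2 cannot be lowered in general.

## 3 Examples

Assume Conditions 1–2, and take nested unpenalized candidates with $k_m=m$, $\Omega=I$ and $M=\lfloor n^\eta\rfloor$, where $0<\eta<1$. Let $\mu$ lie in the largest model, with coordinates $\theta_j$ in the Gram–Schmidt basis. With $\lambda_j=\sum_{m\ge j}w_m$,
$$
R(w)=\sum_{j=1}^M\{(1-\lambda_j)^2\theta_j^2+\lambda_j^2\}.
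$$
If $\theta_j^2$ is nonincreasing, the squared bias plus $tV(w)$ is minimized by $\lambda_1=1$ and $\lambda_j=\theta_j^2/(\theta_j^2+t)$ for $j\ge2$.

**Example 1 (polynomial decay).** Let $\theta_j^2=nj^{-\alpha}$ with $\alpha>1/\eta$. By Riemann approximation, the risk of these weights is asymptotic to
$$
n^{1/\alpha}\,t^{-1/\alpha}\Big(1+\frac{t-1}{\alpha}\Big)\int_0^\infty\frac{dx}{1+x^\alpha}.
$$
The oracle has $t=1$, and $w^c$ has $t=\kappa$. Hence $L(\hat w)/R^*$ tends to $1$ with separate folds, and to
$$
\frac{1+\rho/\alpha}{(1+\rho)^{1/\alpha}}>1
$$
with common folds. The latter limit is the averaging analogue of the suboptimality found by Arlot (2008).

**Example 2 (stretched exponential decay).** Let $\theta_j^2=n\exp(-j^\gamma)$ with $\gamma>0$, so that $R^*\sim(\log n)^{1/\gamma}$. Separate folds are optimal exactly when $\gamma<1/2$. At $\gamma=1/2$ the limiting ratio is $1+\eta^2/\{2(Q-1)\}$. For $\gamma>1/2$ the ratio diverges, whereas with common folds it stays bounded in probability for $\gamma\le1$. Thus neither scheme dominates the other.

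**Remark 2.** The additive cost can be reduced by thinning the candidates to $k_{m+1}=\lceil(1+1/\log n)k_m\rceil$. This leaves $O(\log^2n)$ models. In Example 2, rounding each model up to the next retained one increases $R^*$ by a factor of at most $1+o(1)$. Theorem 2 then gives optimality for all $\gamma<1$. Thinning cannot be pushed too far: with only two models, of dimensions $1$ and $K$, the two targets in Theorem 1 differ by $O(1)$.

## 4 Conclusion and discussion

The criterion and the algorithm of Liu and Zhang (2021) define different estimators. For a fine ordered family, drawing separate folds replaces a multiplicative loss of efficiency by a logarithmic cost, which Theorem 3 evaluates exactly for consecutive nested models. The resulting gain is first order but can be numerically modest. In Example 1 with $\alpha=2$, it is about 6% for $Q=2$ and 0.6% for $Q=5$.

Three limitations remain. First, the risk is evaluated at the observed covariates, and the leverage condition is assumed rather than derived from the law of the curves. Second, we require sub-Gaussian errors and candidate penalties that do not depend on the responses. Third, only Theorem 1 applies to unordered families, such as all subsets of the scores. It would be useful to know which of these families are redundant enough for the ridge term to vanish.

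## Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $w^*$ minimize $R$. We use three published inequalities.

**(I)** (Tropp, 2012, Theorem 1.3.) If $X_i$ are independent centred symmetric $d\times d$ matrices with $X_i^2\preceq B_i^2$ for fixed $B_i$, then
$$
\mathbb P\Big(\Big\|\sum_i X_i\Big\|\ge t\Big)\le2d\exp\Big\{-t^2\Big/\Big(8\Big\|\sum_i B_i^2\Big\|\Big)\Big\}.
$$

**(II)** (Hoeffding and Hanson–Wright; Rudelson and Vershynin, 2013.) Under Condition 1, $T=a^T\varepsilon+\varepsilon^TB\varepsilon$ satisfies
$$
|T-\mathbb ET|\le C\{\sqrt t\,(\|a\|+\|B\|_F)+t\|B\|\}
$$
with probability at least $1-4e^{-t}$.

**(III)** (Móricz, 1976.) If $t_1\le\dots\le t_N$ and $\mathbb E|T_m-T_l|^4\le(t_m-t_l)^2$ for all $l<m$, then $\mathbb E\max_m|T_m-T_1|^4\le C(t_N-t_1)^2$.

### A.1 Proof of Theorem 1

Put $\Delta_{mq}=D_{mq}-I/Q$, $\mu^\perp=(I-\Pi)\mu$ and $\delta=C_0\sqrt{h\log n}$, where $C_0\ge1$ is a large constant. Condition 2 gives $\delta\log n\to0$.

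**Lemma 1.** *With probability at least $1-1/n$, for all $m$ and $q$,*
$$
\|\Pi\Delta_{mq}\Pi\|\le\delta,\qquad\|\Pi\Delta_{mq}\mu^\perp\|\le\delta\|\mu^\perp\|,
$$
*and, for separate folds, $\|\Pi\Delta_{lq'}\Delta_{mq}\Pi\|\le\delta$ for all $l\ne m$ and all $q,q'$.*

*Proof.* Write $\Pi=UU^T$, where $U$ has orthonormal columns and rows $u_i^T$. For the third bound, condition on $\pi_l$. First replace $\pi_m$ by independent uniform fold labels. Each quantity is then the norm of $\sum_i\eta_iu_iu_i^T$ or $\sum_i\eta_i\mu_i^\perp u_i$, with independent centred $|\eta_i|\le1$.

We have $\sum_i(u_iu_i^T)^2\preceq hI$ and $\sum_i(\mu^\perp_i)^2\|u_i\|^2\le h\|\mu^\perp\|^2$. Apply (I), using the symmetric dilation for the vector sum. Each bound fails with probability at most $2(n+1)n^{-C_0^2/8}$.

Equal fold sizes are the most likely of at most $(n+1)^Q$ count vectors. Conditioning on them therefore multiplies the failure probability by at most $(n+1)^Q$. A union bound completes the proof when $C_0$ is large. ∎

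Call this event $\mathcal E$. From now on we condition on partitions in $\mathcal E$ and take $n$ large. All bounds are uniform over $\mathcal E$. Define
$$
x_m=\mu-P_mY,\qquad z_m=(A_m-P_m)Y,\qquad p_{mq}=P_m\Delta_{mq}\varepsilon,
$$
$$
\bar B_m=-\kappa\sum_q\Delta_{mq}P_m\Delta_{mq},\qquad \bar z_m=\bar B_m\varepsilon,\qquad \zeta_{lm}=\kappa\rho\sum_qp_{lq}^Tp_{mq}.
$$
Put $\zeta_m=\zeta_{mm}$ and $G_m=\|x_m\|+\sqrt{\zeta_m}$. Let $\iota_{lm}=1$ if the folds are common or $l=m$, and $\iota_{lm}=0$ otherwise.

**Lemma 2.** *For every $\varepsilon\in\mathbb R^n$,*
$$
\|z_m-\bar z_m\|\le C\delta G_m,\qquad |x_l^T\bar z_m|+|\bar z_l^T\bar z_m-\iota_{lm}\zeta_{lm}|\le C\delta G_lG_m .
$$
*The same holds with $\mu$ replaced by $0$.*

*Proof.* Each $x_l$ lies in the span of $\mu^\perp$ and the range of $\Pi$. Hence $\|\Pi\Delta_{mq}x_l\|\le2\delta\|x_l\|$.

Since $I-D_{mq}=\kappa^{-1}I-\Delta_{mq}$, Lemma 1 shows that the training Gram matrices are invertible. Let $P_mY+d_q$ be the vector of all $n$ fitted values when fold $q$ is omitted. The training normal equations rearrange to
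$$
d_q=-\kappa P_m\Delta_{mq}(\varepsilon+x_m-d_q).
$$
Now $P_m=P_m\Pi$, $\|P_m\|\le1$ and $d_q=\Pi d_q$. It follows that $\|d_q+\kappa p_{mq}\|\le C\delta(\|x_m\|+\|d_q\|)$, and so $\|d_q+\kappa p_{mq}\|\le C\delta G_m$. We have $z_m=\sum_qD_{mq}d_q$. Because $\sum_qp_{mq}=0$,
$$
\bar z_m=-\kappa\sum_q\Delta_{mq}p_{mq}=-\kappa\sum_qD_{mq}p_{mq}.
$$
This proves the first bound.

Next, $x_l^T\bar z_m=-\kappa\sum_q(\Pi\Delta_{mq}x_l)^Tp_{mq}=O(\delta G_lG_m)$. If $\iota_{lm}=0$, Lemma 1 gives
$$
\bar z_l^T\bar z_m=\kappa^2\sum_{q,q'}p_{lq'}^T\Pi\Delta_{lq'}\Delta_{mq}\Pi p_{mq}=O(\delta G_lG_m).
$$
If $\iota_{lm}=1$, then $\bar z_l^T\bar z_m=\kappa^2\sum_qp_{lq}^T(I/Q+\Delta_{mq})p_{mq}$. This equals $\zeta_{lm}+O(\delta G_lG_m)$, since $\kappa^2/Q=\kappa\rho$. ∎

*Proof of Theorem 1.* Expand $CV(w)=\|\varepsilon+\sum_mw_m(x_m-z_m)\|^2$ and apply Lemma 2. With $N(w)=\sum_{l,m}w_lw_m\iota_{lm}\zeta_{lm}$, we obtain
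$$
CV(w)=\|\varepsilon\|^2+L(w)+N(w)+2\sum_mw_m\varepsilon^T(\mu-A_mY)+O\Big\{\delta\Big(\sum_mw_mG_m\Big)^2\Big\}.\tag{1}
$$
The matrix $A_m$ has zero diagonal, so the fourth term has mean zero. Since $\sum_q\Delta_{mq}\Omega\Delta_{mq}=\kappa^{-1}\Omega$, we have $\mathbb E\zeta_{lm}=\rho v_{lm}$ whenever $\iota_{lm}=1$. In particular, $\mathbb EG_m^2\le CR_m$. Take expectations in (1) and use Minkowski's inequality. ∎

We record further consequences of Lemma 2. Taking $\varepsilon=0$ gives the first bound below. The others follow by taking $\mu=0$ and, for the Frobenius norms and the trace, summing over the standard basis vectors $\varepsilon$:
$$
\|(A_m-P_m)\mu\|\le C\delta b_m,\qquad \|A_m\|\le C,\qquad \|A_m\|_F\le C\sqrt{v_m},\tag{2}
$$
$$
\|A_m-P_m-\bar B_m\|_F\le C\delta\sqrt{v_m},\qquad \mathrm{tr}(\bar B_l\bar B_m)=\iota_{lm}\rho\,\mathrm{tr}(P_lP_m)+O(\delta\sqrt{v_lv_m}).\tag{3}
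$$

### A.2 Two lemmas on ordered candidates

Under Condition 3 or 4, the $P_m$ commute and $0\preceq P_1\preceq\dots\preceq P_M\preceq I$. Hence $v_{lm}$ is nondecreasing and $r_l^Tr_m$ is nonincreasing in each index. In particular,
$$
v_{lm}\ge\min(v_l,v_m),\qquad r_l^Tr_m\ge\min(b_l^2,b_m^2).
$$
The next lemma plays the role of the summation bounds in Peng et al. (2025).

**Lemma 3.** *For positive numbers $c_m$, real numbers $y_m$ and disjoint nonempty index sets $I_j$,*
$$
\sum_j\sum_{m\in I_j}w_m|y_m|\le\Big(\sum_j\frac{\max_{I_j}y_m^2}{\min_{I_j}c_m}\Big)^{1/2}\Big(\sum_{l,m}w_lw_m\min(c_l,c_m)\Big)^{1/2}.
$$

*Proof.* Let $W_j=\sum_{m\in I_j}w_m$. The last double sum is at least $\sum_jW_j^2\min_{I_j}c_m$. Apply the Cauchy–Schwarz inequality. ∎

A *dyadic block* of $(c_m)$ is a nonempty set $\{m:2^j\le c_m<2^{j+1}\}$. The sequences $1+b_m^2$ and $1+v_m$ each have $O(\log n)$ dyadic blocks. Lemma 3 with $y_m=\sqrt{c_m}$ therefore gives
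$$
\Big(\sum_mw_m\sqrt{R_m}\Big)^2\le C\{1+R(w)\}\log n.\tag{4}
$$

**Lemma 4.** *Let $s\ge R^*$ and $M'\le M$ satisfy $v_{M'}/s\to\infty$. Suppose that $v_{l+1,m+1}+s\le(1+\nu)(v_{lm}+s)$ for all $l,m<M$, where $\nu\to0$. Then some $\bar w\in\mathcal W$ supported on $\{1,\dots,M'\}$ satisfies*
$$
R(\bar w)\le R^*+o(s),\qquad\sum_m\bar w_m^2v_m=o(s).
$$

*Proof.* Choose integers $d\to\infty$ with $d\nu\to0$. Since $v_1\le R^*\le s$, the hypotheses give $M'>d$ and $v_{M'-d}/s\to\infty$. The mass $t$ that $w^*$ places above $M'-d$ satisfies $t^2v_{M'-d}\le R^*$, so $t\to0$.

Delete this mass and renormalize to obtain $w'$. All coefficients of the quadratic form $R$ are nonnegative, so $R(w')\le R^*/(1-t)^2$.

Shifting $w'$ upwards by $j\le d$ places does not increase its bias, and increases its variance by at most $o(s)$. Let $\bar w$ be the average of the shifts $j=1,\dots,d$. Convexity gives the first claim. For the second, each pair $(l,m)$ has at most $d$ solutions $(j,j')$ of $l+j=m+j'$. Hence
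$$
\sum_m\bar w_m^2v_m\le d^{-1}\sum_{l,m}w_l'w_m'v_{l+d,m+d}=O(s/d).\qquad∎
$$

### A.3 Proof of Theorem 2

Put $y_m=\mu-A_mY$, so that
$$
CV(w)-\|\varepsilon\|^2=\sum_{l,m}w_lw_my_l^Ty_m+2\sum_mw_m\varepsilon^Ty_m .
$$
By (2), each of $y_l^Ty_m$, $x_l^Tx_m$ and $\varepsilon^Ty_m$ is a constant plus $a^T\varepsilon+\varepsilon^TB\varepsilon$, with
$$
\|a\|+\|B\|_F\le C(\sqrt{R_l}+\sqrt{R_m}),\qquad \|B\|\le C.
$$
For $\varepsilon^Ty_m$, take $l=m$ here. Let $t=\log2M$. By (II) and a union bound, all these variables lie simultaneously within $O_p(1)\{\sqrt t(\sqrt{R_l}+\sqrt{R_m})+t\}$ of their means.

By (4), the weighted sums of these deviations are at most $O_p(1)[\{tR(w)\log n\}^{1/2}+t]$. This is $o_p(1)R(w)$, uniformly in $w$. Theorem 1, (4) and $\delta\log n\to0$ now give
$$
\sup_{w\in\mathcal W}\frac{|CV(w)-\|\varepsilon\|^2-\tilde R(w)|+|L(w)-R(w)|}{R(w)}=o_p(1).\tag{5}
$$
Since $R\le\tilde R\le\kappa R$, it follows that $\tilde R(\hat w)\le\{1+o_p(1)\}\min_{\mathcal W}\tilde R$.

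For separate folds, apply Lemma 4 with $s=R^*$ and $M'=M$. Its growth hypothesis holds in case (a) because $v_{lm}=v_{\min(l,m)}$, $v_m\ge ck_m$ and $v_{m+1}-v_m\le C(k_{m+1}-k_m)$. It holds in case (b) because $P_{m+1}\preceq(\tau_m/\tau_{m+1})P_m$. Therefore
$$
R^*\le R(\hat w)\le\{1+o_p(1)\}\tilde R(\bar w)=\{1+o_p(1)\}R^*,
$$
and (5) gives all three limits.

For common folds, regard $R$ and $\tilde R$ as positive semidefinite quadratic forms on $\mathbb R^M$. The first-order condition at $w^c$ gives
$$
R(\hat w-w^c)\le\tilde R(\hat w-w^c)\le\tilde R(\hat w)-\tilde R(w^c)=o_p(R^*).
$$
The triangle inequality for $\sqrt R$ and (5) complete the proof. ∎

### A.4 Proof of Theorem 3

Rescale so that $\sigma=1$. Put $\ell=\log M\asymp\log n$, $K=k_M$ and $\Psi=\rho\ell^2/2$. Here $v_{lm}=k_{\min(l,m)}$, $m\le k_m\le Jm$ and $R(w)\ge1$. We write $\mathrm{err}(w)$ for any term bounded in absolute value, uniformly in $w$, by
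$$
o_p(1)R(w)+O_p(1)\sqrt{\ell R(w)}.
$$

**Step 1: Expansion of the criterion.** Let $P_m^\circ$ be $P_m$ with its diagonal set to zero, and put
$$
H_m=(A_m+A_m^T)/2-P_m^\circ,\qquad F_m=\varepsilon^TH_m\varepsilon .
$$
The matrix $H_m$ has zero diagonal. We claim that
$$
L(w)=R(w)+\mathrm{err}(w),\qquad CV(w)-\|\varepsilon\|^2=R(w)+N(w)-2\sum_mw_mF_m+\mathrm{err}(w).\tag{6}
$$
Define $\alpha_m=\varepsilon^Tr_m$, $\gamma_m=\varepsilon^T(A_m-P_m)\mu$, $\chi_m=\varepsilon^TP_m\varepsilon-k_m$ and $\chi_m^\circ=\varepsilon^TP_m^\circ\varepsilon$. For $l\le m$,
$$
x_l^Tx_m=b_m^2+k_l+\chi_l-\alpha_l+\alpha_m,\qquad \varepsilon^T(\mu-A_mY)=\alpha_m-\gamma_m-\chi_m^\circ-F_m .
$$
By (II), the increments of $\chi$ and $\chi^\circ$ between $l$ and $m$ have fourth moments at most $C(k_m-k_l)^2$. Those of $\alpha$ have fourth moments at most $C(b_l^2-b_m^2)^2$.

By (III), on each dyadic block the expected squared maximum is at most $C\min c_m$. Here $c_m=k_m$ for $\chi$ and $\chi^\circ$, and $c_m=1+b_m^2$ for $\alpha$. The same bound holds for $\gamma$ with $c_m=1+b_m^2$, by (2), the sub-Gaussian maximal inequality and $\delta^2\ell\to0$. There are $O(\ell)$ blocks, so Lemma 3 and Markov's inequality give
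$$
\sum_mw_m(|\alpha_m|+|\gamma_m|+|\chi_m|+|\chi_m^\circ|)\le O_p(1)\sqrt{\ell R(w)}.
$$
Next apply (II) with $t$ proportional to $k_m$, and sum over $m$. This gives
$$
\max_m\frac{\|P_m\varepsilon\|^2+\zeta_m}{k_m}=O_p(1),\qquad \mathbb P(\zeta_m\le Ck_m\text{ whenever }k_m\ge\ell^3)\to1.\tag{7}
$$
Thus $G_m\le O_p(1)\sqrt{R_m}$ uniformly in $m$. By (4), the remainder in (1) is $o_p(1)R(w)$. This proves (6).

Since $\|P_m-P_m^\circ\|_F^2\le hk_m$, (3) also gives
$$
\|H_m-\bar B_m\|_F\le C\delta\sqrt{k_m}.\tag{8}
$$

**Step 2: Common folds.** Split $F_m$ into the centred quadratic forms of $\bar B_m$ and $H_m-\bar B_m$. With common folds, $\|\bar B_m-\bar B_l\|_F^2\le C|k_m-k_l|$, so the first form can be treated like $\chi_m$. By (8) and (II), the second has expected squared maximum at most $C\delta^2\ell^2\min k_m$ on each dyadic block of $(k_m)$. Hence $\sum_mw_mF_m=\mathrm{err}(w)$.

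Moreover, $\zeta_{lm}=\zeta_{\min(l,m)}$, so $0\le N(w)\le O_p(1)V(w)$ by (7). Comparing $\hat w$ with $w^*$ in (6) gives $R(\hat w)=O_p(R^*+\ell)$, and the same bound follows for $L(\hat w)$.

**Step 3: Extremes under separate folds.** From now on the folds are separate. Define
$$
\varphi(t)=2\sqrt{\rho\,t\log t},\qquad g=\varphi'.
$$
For large $t$, the function $g$ is positive and decreasing, and
$$
g(t)^2=\frac{\rho(1+\log t)^2}{t\log t},\qquad |g'(t)|\le C\,t^{-3/2}\sqrt{\log t}.
$$
Fix $a\in(1,2]$ and let $I(k)=\{m:k\le k_m<ak\}$.

**Lemma 5.** *Uniformly over $\ell^3\le k\le K/a$,*
$$
\mathbb E\Big(\max_{m\in I(k)}\frac{F_m}{\varphi(k_m)}-1\Big)^2\to0 .
$$

The proof uses the smooth-maximum comparison method of Chernozhukov et al. (2013). Koike (2019) developed it for quadratic forms.

*Proof.* By (2), (3) and (8),
$$
\|H_m\|\le C,\qquad \mathrm{tr}(H_lH_m)=\rho k_m1\{l=m\}+O(\delta\sqrt{k_lk_m}).\tag{9}
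$$
Write $A_m$ using an orthonormal basis of the $m$-th model. The inverse training Gram matrices are bounded on $\mathcal E$. Hence row $i$ and column $i$ of $A_m$ have squared norms at most $C(P_m)_{ii}$, and the same is true of $H_m$.

Let $X_m=F_m/\sqrt{2\rho k_m}$ for $m\in I(k)$, and note that $|I(k)|\asymp k$. By (II), $\max_m|X_m|/\sqrt{\log k}$ has a bounded fourth moment. It therefore suffices to show that $\max_mX_m/\sqrt{2\log k}\to1$ in probability.

For fixed $\beta>0$, define
$$
\Lambda(x)=\frac1{\beta\log k}\log\sum_{m\in I(k)}\exp\big\{\beta x_m\sqrt{(\log k)/2}\big\}.
$$
This function differs from $\max_mx_m/\sqrt{2\log k}$ by at most $2/\beta$. Let $\Phi=\psi\circ\Lambda$, where $\psi$ is bounded and has three bounded derivatives. The absolute second partial derivatives of $\Phi$ sum to $O(1)$, and the absolute third partial derivatives sum to $O(\sqrt{\log k})$.

First replace the errors one at a time by standard normal variables. Because $H_m$ has zero diagonal, $X_m$ is affine in the $i$-th error, with a slope that is independent of that error. The slope has squared sub-Gaussian norm at most $Ch_i/k$, where $h_i\le1$ is the $i$-th leverage of the largest model in $I(k)$. We have $\sum_ih_i\le2k$. The first two moments of the exchanged variables match, so Taylor's theorem bounds the total change in $\mathbb E\Phi(X)$ by
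$$
C\sqrt{\log k}\sum_i\Big(\frac{h_i\log k}{k}\Big)^{3/2}\le\frac{C\log^2k}{\sqrt k}\to0 .
$$

Now take the errors to be Gaussian. Let $X'$ be an independent standard normal vector, and put $\Gamma_{lm}=\varepsilon^TH_lH_m\varepsilon/(\rho\sqrt{k_lk_m})$. Gaussian integration by parts gives
$$
\frac d{dt}\mathbb E\Phi(\sqrt tX+\sqrt{1-t}X')=\frac12\sum_{l,m}\mathbb E\big[\partial_{lm}\Phi(\sqrt tX+\sqrt{1-t}X')\,(\Gamma_{lm}-1\{l=m\})\big].
$$
By (9) and (II),
$$
\mathbb E\max_{l,m}|\Gamma_{lm}-1\{l=m\}|\le C\{\delta+\sqrt{(\log k)/k}\}.
$$
Hence $\mathbb E\Phi(X)-\mathbb E\Phi(X')\to0$. Finally, $\max_mX_m'/\sqrt{2\log k}\to1$ in probability. Since $\beta$ and $\psi$ are arbitrary, the same limit holds for $X$. ∎

**Step 4: A lower bound on the criterion.** If $R^*/\ell^2\to\infty$, Theorem 2 applies. By passing to subsequences, we may therefore assume that $R^*=O(\ell^2)$. Call a term *negligible* if it is bounded by $o_p(1)\{R(w)+\ell^2\}$ uniformly in $w$. Every $\mathrm{err}(w)$ is negligible.

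Put $t_j=\ell^3a^j$, and let $j_1$ be the largest $j$ with $t_j\le K$. For $0\le j<j_1$, let
$$
\eta_j=\Big|\max_{m\in I(t_j)}F_m/\varphi(k_m)-1\Big|.
$$
Lemma 5 gives $\sum_j(\eta_j+\eta_j^2)=o_p(\ell)$.

By (II), $\mathbb E\max_{k_m<2k}F_m^2\le Ck\log 2k$ for $k\ge1$. Lemma 3 then shows that the indices with $k_m<t_0$ or $k_m\ge t_{j_1}$ contribute a negligible amount to $\sum_mw_m|F_m|$. Indeed, the logarithms over their dyadic blocks sum to $O(\log^2\ell+\ell)=O(\ell)$.

On $I(t_j)$ we have $F_m\le\varphi(k_m)(1+\eta_j)$. By Lemma 3, the terms containing $\eta_j$ contribute at most $\{C\ell V(w)\sum_j\eta_j^2\}^{1/2}$, which is also negligible.

Let $\lambda(t)=\sum_{k_m\ge t}w_m$, so that $V(w)=\int_0^K\lambda^2$. Up to a negligible term,
$$
\sum_mw_mF_m\le\sum_{k_m\ge t_0}w_m\varphi(k_m)=\varphi(t_0)\lambda(t_0)+\int_{t_0}^Kg\lambda .\tag{10}
$$
Since $t_0\lambda(t_0)^2\le R(w)$, both $\varphi(t_0)\lambda(t_0)$ and $\lambda(t_0)R^*$ are negligible. Also, $\int_{t_0}^Kg^2\sim\Psi$.

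All coefficients of $R$ are nonnegative. Keeping only the pairs of models that lie on the same side of $t_0$ gives
$$
R(w)\ge\{1-\lambda(t_0)\}^2R^*+\int_{t_0}^K\lambda^2 .
$$
Thus $\int_{t_0}^K\lambda^2\le u(w)$ up to a negligible term, where $u(w)=R(w)-R^*$. Apply the Cauchy–Schwarz inequality in (10), and use (6) and $N\ge0$. Uniformly in $w$,
$$
CV(w)-\|\varepsilon\|^2\ge R^*+u(w)-2\sqrt{\Psi u(w)}-o_p(1)\{u(w)+\ell^2\}.\tag{11}
$$

**Step 5: Weights that nearly attain the bound.** Take $\bar w$ from Lemma 4, with $s=R^*+\ell^2$ and with $M'$ the last index satisfying $k_m<t_0$. Let $m_j$ maximize $F_m/\varphi(k_m)$ over $I(t_j)$. Put
$$
\omega_j=g(t_j)-g(t_{j+1}),\qquad\vartheta=\sum_{j<j_1}\omega_j\le g(t_0)=o(1).
$$
Let $\tilde w$ be $(1-\vartheta)\bar w$ plus mass $\omega_j$ at each $m_j$. These weights are random, but (6) is uniform in $w$. We bound its three main terms at $\tilde w$.

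*The risk.* Mass has moved only to larger models, so the bias of $\tilde w$ is at most that of $\bar w$. The function $\lambda$ of $\tilde w$ exceeds that of $\bar w$ by at most $\vartheta$ on $[0,t_0]$. For $t>t_0$ it is at most $g(t/a)$. Since $\vartheta^2t_0=O(\log\ell)$,
$$
R(\tilde w)\le R^*+a\Psi+o(\ell^2).
$$

*The ridge term.* We have $\omega_j\le C(a-1)\sqrt{\ell/t_j}$ and $j_1\le C\ell/(a-1)$. By (7) and Lemma 4,
$$
N(\tilde w)\le C(a-1)\ell^2+o_p(\ell^2),
$$
where $C$ does not depend on $a$.

*The linear term.* The contribution of $\bar w$ is negligible by Step 4. Also,
$$
\sum_j\omega_jF_{m_j}\ge\sum_j\omega_j\varphi(t_j)-C\ell\sum_j\eta_j .
$$
On $[t_j,t_{j+1}]$ we have $\varphi(t)\le\{1+o(1)\}\sqrt a\,\varphi(t_j)$. Integration by parts, with $\varphi g=O(\ell)$, then yields
$$
\sum_j\omega_j\varphi(t_j)\ge\frac{1-o(1)}{\sqrt a}\int_{t_0}^{t_{j_1}}\varphi\,(-g')=\frac{1+o(1)}{\sqrt a}\,\Psi .
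$$

Substituting these three bounds in (6) gives
$$
CV(\tilde w)-\|\varepsilon\|^2\le R^*-\Psi+C(a-1)\ell^2+o_p(\ell^2).\tag{12}
$$
Since $CV(\hat w)\le CV(\tilde w)$, (11) and (12) imply
$$
\big\{\sqrt{u(\hat w)}-\sqrt\Psi\big\}^2\le C(a-1)\ell^2+o_p(1)\{u(\hat w)+\ell^2\}.
$$
The estimator $\hat w$ does not depend on $a$. Letting first $n\to\infty$ and then $a\downarrow1$ gives $u(\hat w)=\Psi+o_p(\ell^2)$. By (6), $L(\hat w)=R^*+\Psi+o_p(\ell^2)$, which proves the theorem. ∎
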